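\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{bbm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\fac}{\operatorname{fac}}
\newcommand{\eins}{\mathbbm{1}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\sC}{\mathsf C}
\newcommand{\sP}{\mathsf P}
\newcommand{\sM}{\mathsf M}
\newcommand{\kb}[2]{|#1\rangle\langle#2|}

\title{Identification over Thermal Bosonic Channels:\\ A Photon Staircase Beyond $k\log k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

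\begin{abstract}
We study identification at fixed error probabilities over $k$ uses of a bosonic channel with $N>0$ noise photons and transmissivity $0<\eta<N+1$. Each signature is a displacement of energy at most $kE$ applied to an arbitrary state with at most $\nu$ photons on average, where $\nu$ does not grow with $k$. Receivers are unrestricted. We determine the order of $\log M_k$, where $M_k$ is the largest number of users, for all $\nu$ outside a discrete set of thresholds $\nu_j$. For $\nu<\nu_2$ and $E>0$, the coherent-state law $\log M_k\sim k\log k$ cannot be beaten. For $\nu_j<\nu<\nu_{j+1}$ and $j\ge2$, we have $\log M_k=\Theta(k^j)$. As $j\to\infty$, the thresholds satisfy $\nu_j\sim\kappa j((N+1)/\eta)^j$ with an explicit constant $\kappa$. The higher powers need entanglement between the modes, but they survive entanglement-breaking noise and heterodyne detection. The proof shows that, at bounded energy, the channel splits asymptotically into independent Gaussian channels for clusters of photons.
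\end{abstract}

\section{Introduction}

In the identification problem of Ahlswede and Dueck \cite{AD}, a receiver holds one message and asks whether it is the one that was sent. With randomized encoding, the number of messages can grow doubly exponentially in the block length $k$. Winter carried the task over to quantum channels \cite{Winter}. There, entangled pure states already give doubly exponential growth \cite{zero}, and the double exponent is known for finite-dimensional channels with sufficiently low noise \cite{HW,Singh}.

Deterministic identification over classical Gaussian channels lives on the intermediate scale $k\log k$ \cite{SPBD}. Its capacity on that scale was recently determined by Colomer, Deppe, Boche, and Winter \cite{CDBW}. Elmas and N\"otzel \cite{EN} studied the optical version, in which each user owns a coherent-state signature and tests for it in thermal noise, and they applied it to wake-up signalling \cite{EN2}. Their converse gives $\log M_k\le k\log k+O(k)$ and is restricted to coherent states. How much non-classical light is needed to overcome this limit, and what does each further photon buy?

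The closest results come from fingerprinting. Without noise, the $j$-photon sector has dimension of order $k^j$ and so holds $e^{\Omega(k^j)}$ nearly orthogonal signatures \cite{BCWW,Winter}. Coherent states with a constant total photon number give $\log M_k$ of order $k$ \cite{AL}, and such fingerprints have also been analyzed under Gaussian noise \cite{LJB}. For arbitrary states with $\nu\ge1$ photons on average, the dimension count of Marwah and Touchette \cite{MT} gives $\log M_k\le k^{O(\nu)}$. That count ignores the noise. Bounds on the double exponent, such as \cite{Singh}, do not resolve powers of $k$.

The key idea of this paper is that a highly entangled cluster of $j$ photons behaves as one quantum of a new mode. There are of order $k^j$ such composite modes. We prove that they account for every state of bounded energy and that the channel acts on them independently. A cluster that loses some of its photons leaves no detectable trace in the thermal background. As a result, the composite modes see Gaussian channels whose transmissivity decays exponentially in $j$.

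Composite bosons are familiar in the case of pairs \cite{Law,TBM}. The classical counterpart of our decomposition of states is the decomposition of Gaussian polynomials into asymptotically normal ones. It is due to De and Servedio \cite{DS} and to Herry, Malicet, and Poly \cite{HMP}, and builds on \cite{NP}. Our proof of it uses primitive elements, as in the theory of Hopf algebras \cite{MM}. What we add is the limit of the quantum channel under all measurements, and the coding theorem that follows.

Our main contribution is a matching pair of achievability and converse bounds. Let the signatures be displacements of arbitrary states with a fixed mean photon number $\nu$, and fix the error probabilities. For $N>0$ and $0<\eta<N+1$ there are thresholds $\nu_j$ such that, for $j\ge2$,
\begin{align}
\log M_k=\Theta(k^j)\qquad\text{if }\nu_j<\nu<\nu_{j+1}.
\end{align}
Below $\nu_2$, no state improves the leading term $k\log k$. Asymptotically, each additional power of $k$ multiplies the required photon number by exactly $(N+1)/\eta$. Thermal noise therefore reduces the exponent from order $\nu$ to order $\log\nu$, but no amount of noise keeps it bounded.

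\section{Model}

Let $\cF_k$ be the Fock space of $k$ modes, $\hat n$ the total photon number, and $Q_n$ the projector onto at most $n$ photons. An operator $X$ is \emph{finite} if $X=Q_nXQ_n$ for some $n$. A \emph{test} is an operator $0\le\Pi\le\eins$. Logarithms are natural.

We identify a polynomial $f$ with the vector $f(a^\dagger)|0\rangle$. The monomials $e_\mu=z^\mu/\sqrt{\mu!}$ are then orthonormal, and the $n$-photon sector $\cF_{k,n}$ consists of the homogeneous polynomials of degree $n$. We write $A_f^\dagger=f(a^\dagger)$ for multiplication by $f$, and $A_\mu=A_{e_\mu}$. On $\cF_k$,
\begin{align}\label{eq:binom}
\sum_{|\mu|=r}A_\mu^\dagger A_\mu=\binom{\hat n}{r}.
\end{align}
Consequently, multiplication $\cF_{k,r}\otimes\cF_{k,s}\to\cF_{k,r+s}$ has norm $\binom{r+s}{r}^{1/2}$, whatever the value of $k$.

Each mode passes through the Gaussian channel that maps $|\alpha\rangle$ to the displaced thermal state $S_N(\sqrt\eta\,\alpha)$. The channel of \cite{EN} has $\eta=1$. Throughout, $N>0$ and $0<\eta<N+1$, so that
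\begin{align}
\tau:=\frac{\eta}{N+1}\in(0,1),\qquad q:=\frac{N}{N+1}\in(0,1).
\end{align}
The channel factors as $\cN_{\tau,q}=\cA_q\circ\cL_\tau$ \cite{CGH}. Here $\cL_\tau$ is pure loss, and $\cA_q$ is the quantum-limited amplifier of gain $1/(1-q)$, with Kraus operators $\sqrt{(1-q)q^l/l!}\,a^{\dagger l}(1-q)^{\hat n/2}$. With $\sigma=(1-q)q^{\hat n}$, we have
\begin{align}
\tr[\cL_\tau(X)a^{\dagger r}a^s]&=\tau^{(r+s)/2}\tr[Xa^{\dagger r}a^s],\label{eq:loss}\\
\cA_q(a^{\dagger r}\kb00a^s)&=(1-q)^{(r+s)/2}a^{\dagger r}\sigma a^s.\label{eq:amp}
\end{align}
The symbols $\cN,\cA,\cL$ denote the $k$-fold tensor powers. We fix $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2<1$.

\begin{definition}[Code]
A $(k,M,E,\nu)$ code consists of tests $\Pi_m$ and signatures $\tilde\rho_m=D(\alpha_m)\rho_mD(\alpha_m)^\dagger$, $m\in[M]$. The \emph{cores} $\rho_m$ are states on $\cF_k$, and
\begin{gather}
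\|\alpha_m\|^2\le kE,\qquad \tr[\rho_m\hat n]\le\nu,\\
\tr[\Pi_m\cN(\tilde\rho_m)]\ge1-\lambda_1,\\
\tr[\Pi_m\cN(\tilde\rho_{m'})]\le\lambda_2\qquad(m'\ne m).
\end{gather}
The supremum of $M$ is denoted by $M_k(E,\nu)$.
\end{definition}

For $\nu=0$ this is the coherent-state model. For $E=0$ the signatures are arbitrary states of mean photon number at most $\nu$.

The thresholds are defined by a binary testing problem that involves neither $k$ nor $M$. Given $d$ modes with integer \emph{weights} $w_i\ge1$, put
\begin{align}
\cN^w:=\bigotimes_{i=1}^d\cN_{\tau^{w_i},\,q^{w_i}},
\end{align}
and define $\cA^w$ and $\cL^w$ likewise. The \emph{cost} of a state $\Psi$ on these modes is $\sum_iw_i\tr[\Psi\hat n_i]$.

\begin{definition}[Thresholds]
A \emph{$j$-pattern} consists of finitely many weighted modes, a state $\Psi$ on them, and a test $\Pi$. The modes are divided into a common part $\sC$ and a private part $\sP$, and all private weights are at least $j$. The two errors of the pattern are
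\begin{align}
1-\tr[\Pi\cN^w(\Psi)],\qquad \tr[\Pi\cN^w(\Psi_\sC\otimes\kb00_\sP)].
\end{align}
Let $\nu_j$ be the infimum of the costs of $j$-patterns whose errors are strictly below $\lambda_1$ and $\lambda_2$.
\end{definition}

Clearly $\nu_1\le\nu_2\le\cdots$.

\begin{remark}
In the \emph{deterministic} model, all cores and all states $\Psi$ must be pure. In the \emph{randomized} model they may be mixed. Every result below holds in both models, each with its own thresholds. The proofs cover both at once, since the constructions preserve purity.
\end{remark}

\section{Results and Sketch of Proof}

Constants may depend on $\eta,N,\lambda_1,\lambda_2,\nu,j$, but never on $k$.

\begin{theorem}[Achievability]\label{thm:ach}
Let $j\ge1$ and $\nu>\nu_j$. There is $c>0$ such that, for all sufficiently large $k$,
\begin{align}
\log M_k(0,\nu)\ge ck^j .
\end{align}
\end{theorem}

\begin{theorem}[Converse]\label{thm:conv}
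Let $j\ge1$ and $\nu<\nu_j$. There is $C$ such that, for all sufficiently large $k$ and all $E\ge0$,
\begin{align}
\log M_k(E,\nu)\le 2k\log\bigl(1+C\sqrt{kE}\bigr)+Ck^{j-1}.
\end{align}
\end{theorem}

The same thresholds appear in both statements. They can be evaluated as follows.

\begin{theorem}[Thresholds]\label{thm:thr}
Put
\[
\kappa:=-2\log\Bigl(\sqrt{\lambda_1(1-\lambda_2)}+\sqrt{\lambda_2(1-\lambda_1)}\Bigr)>0 .
\]
Then $\kappa j(\tau^{-j}-1)\le\nu_j<\infty$ for all $j$. As $j\to\infty$,
\begin{align}
\nu_j=\kappa j\tau^{-j}\bigl(1+O(\tau^j+q^j)\bigr).
\end{align}
\end{theorem}

\begin{corollary}[Staircase law]\label{cor:main}
Fix $E$ and $\nu$, and let $k\to\infty$.
\begin{enumerate}
\item If $E>0$ and $\nu<\nu_2$, then $\log M_k(E,\nu)\sim k\log k$.
\item If $\nu_j<\nu<\nu_{j+1}$, and either $j\ge2$ or $E=0$, then $\log M_k(E,\nu)=\Theta(k^j)$.
\end{enumerate}
Every sufficiently large integer occurs as an exponent. As $\nu\to\infty$, the exponent is
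\begin{align}
j=\frac{\log\nu-\log\log\nu}{\log((N+1)/\eta)}+O(1).
\end{align}
\end{corollary}

Theorems \ref{thm:ach} and \ref{thm:conv} both rest on a limit theorem for the channel. It is convenient to state it with an ultrafilter.

Fix a sequence $k_t\to\infty$ and a free ultrafilter on the indices $t$. We write $\lim$ for the limit along the ultrafilter, and ``most $t$'' for a set belonging to it. Let $\cH_n$ be the Hilbert space of bounded sequences $f_t\in\cF_{k_t,n}$, with inner product $\lim\langle f_t,g_t\rangle$ and with null sequences identified with zero. By \eqref{eq:binom}, products and the operators $A_f$ are well defined and continuous on these spaces.

For $p\in\cF_{k,w}$ put
\begin{align}
\fac(p):=\max|\langle fg,p\rangle| .
\end{align}
The maximum is over homogeneous unit vectors $f,g$ of positive degrees adding up to $w$. For $w=1$ we set $\fac(p)=0$. Adding unused modes does not change $\fac(p)$.

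Call $p\in\cH_w$, $w\ge1$, \emph{primitive} if $\lim\fac(p_t)=0$. Equivalently, $p$ is orthogonal to all products of vectors of positive degree. A \emph{frame} is an orthonormal family $p=(p_1,\dots,p_d)$ of primitive vectors. Its weights are their degrees.

\begin{lemma}[Composite modes]\label{lem:modes}
\hfill
\begin{enumerate}
\item For a frame $p$, the substitution $F\mapsto F(p)$ is an isometry on the polynomials in $\cF_d$. For every primitive $p'$,
\[
A_{p'}F(p)=\sum_i\langle p',p_i\rangle(\partial_iF)(p).
\]
\item Finitely many vectors $f_l\in\cH_{n_l}$ can be approximated arbitrarily well by vectors $F_l(p)$, with one frame $p$ and with $F_l$ homogeneous of weighted degree $n_l$. The frame can be chosen to extend any given frame.
\end{enumerate}
\end{lemma}

Thermal noise enters through the next estimate, whose constants do not depend on $k$.

\begin{lemma}[Moments control the output]\label{lem:mom}
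Let $X=Q_nXQ_n$, and let $\sM(X)$ be the matrix with entries $\tr[XA_{\mu'}^\dagger A_\mu]$. Then
\[
\|\cA(X)\|_1\le q^{-n/2}\|\sM(X)\|_2,\qquad\|\sM(X)\|_1\le2^n\|X\|_1 .
\]
\end{lemma}

For homogeneous polynomials $p=(p_1,\dots,p_d)$ and a finite operator $\Psi$ on $\cF_d$, define $\Psi[p]$ by the linear substitution $\kb F{F'}\mapsto\kb{F(p)}{F'(p)}$. Changing the representatives of a frame changes $\Psi[p_t]$ by a sequence that is null in trace norm.

Tests can be transplanted as well. Call a test on $\cF_d$ \emph{trigonometric} if it is a finite sum
\[
\Pi=\sum_l\bigl(c_le^{\mathrm i\phi(\zeta_l)}+\bar c_le^{-\mathrm i\phi(\zeta_l)}\bigr),\quad
\phi(\zeta)=\sum_i(\zeta_ia_i^\dagger+\bar\zeta_ia_i).
\]
By Kaplansky's density theorem, such tests are strongly dense among all tests. On $\cF_k$ put
\begin{align}
B_i&:=\sqrt{(1-q)^{w_i}/(1-q^{w_i})}\;A_{p_i},\label{eq:B}\\
\phi_p(\zeta)&:=Q_{k^2}\sum_i(\zeta_iB_i^\dagger+\bar\zeta_iB_i)\,Q_{k^2}.
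\end{align}
The test $\Pi[p]$ is obtained by replacing $\phi$ with $\phi_p$ and clipping the spectrum to $[0,1]$.

\begin{proposition}[Limit channel]\label{prop:limit}
Let $p$ be a frame with weights $w$. For every sequence of tests $\Pi_t$ on $\cF_{k_t}$ there is a test $\Pi$ on $\cF_d$ such that
\begin{align}\label{eq:limit}
\lim\tr\bigl[\Pi_t\,\cN(\Psi[p_t])\bigr]=\tr\bigl[\Pi\,\cN^w(\Psi)\bigr]
\end{align}
for all finite $\Psi$. Conversely, for every trigonometric $\Pi$, \eqref{eq:limit} holds with $\Pi_t=\Pi[p_t]$.
\end{proposition}

These three statements are proved in Section \ref{sec:modes}. For achievability, we realize one pattern on many frames. For the converse, we observe that the composite modes of weight below $j$ have only $O(k^{j-1})$ parameters. A larger code therefore contains many users that agree on all of them. From these users we extract a $j$-pattern that is too cheap.

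\section{Packing Bounds via Metric Entropy}

\begin{IEEEproof}[Proof of Theorem \ref{thm:ach}]
Take a $j$-pattern with cost below $\nu$ and errors below $\lambda_1,\lambda_2$. Since the inequalities are strict, we may assume that $\Psi$ is finite and $\Pi$ is trigonometric.

For $s=(s_i)_{i\in\sP}$ with $|s_i|\le1$, substitute $x_i\mapsto s_ix_i+\sqrt{1-|s_i|^2}\,y_i$ in the private variables of $\Psi$ and trace out the new modes $y_i$. The resulting state $\Psi_s$ is continuous in $s$, and $\Psi_0=\Psi_\sC\otimes\kb00$. Choose $\epsilon\in(0,1)$ such that
\begin{align}\label{eq:s}
\tr[\Pi\cN^w(\Psi_s)]<\lambda_2\qquad\text{if all }|s_i|\le\epsilon.
\end{align}

Form $d$ disjoint groups of $K=\lfloor k/d\rfloor$ modes. Let $p$ be a uniformly random unit vector in $\cF_{K,w}$, a space of dimension $n_w\ge K^w/w!$. For each unit vector $v$,
\begin{align}\label{eq:cap}
\mathbb P(|\langle v,p\rangle|\ge x)\le e^{-(n_w-1)x^2}.
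\end{align}
Up to a factor two, $\fac(p)$ can be computed on $\frac14$-nets of $f$ and $g$, which have $e^{O(K^{w-1})}$ points. Also $\|fg\|\le2^{w/2}$. A union bound shows that $\fac(p)\le C_wK^{-1/2}$ on a set of probability at least $\frac12$. By \eqref{eq:cap}, a maximal subset of this set with pairwise overlaps at most $\epsilon$ has at least $\frac12e^{(n_w-1)\epsilon^2}$ elements.

We can therefore choose unit polynomials $p_i^m$ of degree $w_i$ in group $i$, for at least $e^{ck^j}$ users $m$, with $\fac(p_i^m)=O(k^{-1/2})$. For $i\in\sC$ we take them independent of $m$. For $i\in\sP$ we ensure $|\langle p_i^m,p_i^{m'}\rangle|\le\epsilon$ whenever $m\ne m'$. User $m$ receives the signature $\Psi[p^m]/\tr\Psi[p^m]$ and the test $\Pi[p^m]$.

Suppose that this fails to be a code along a sequence $k_t\to\infty$. Choose $m_t\ne m'_t$ such that the energy of $m_t$, the first error of $m_t$, or the second error of the pair violates its bound. In the limit, $p^m$ is a frame. By Lemma \ref{lem:modes}, the normalization tends to one and the energy tends to the cost of $\Psi$. By Proposition \ref{prop:limit}, the first error tends to that of the pattern.

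For $i\in\sP$ we have $p_i^{m'}=s_ip_i^m+\sqrt{1-|s_i|^2}\,p_i'$ in the limit, where $|s_i|\le\epsilon$ and $(p^m,p')$ is a frame. Apply Proposition \ref{prop:limit} to this frame and the test $\Pi\otimes\eins$. The second error tends to the left side of \eqref{eq:s}. Thus all three bounds hold for most $t$, a contradiction.
\end{IEEEproof}

The converse needs four lemmas. The first trades a little energy for a little reliability.

\begin{lemma}\label{lem:slack}
If $\nu'<\nu_j$, there is $\epsilon>0$ such that no $j$-pattern of cost at most $\nu'$ has errors at most $\lambda_1+3\epsilon$ and $\lambda_2+3\epsilon$.
\end{lemma}

\begin{IEEEproof}
Add a private mode of weight $j$ in a coherent state of cost $(\nu_j-\nu')/2$, and homodyne it. After centering and scaling, the outcome $Z$ is normal with variance one and mean $\pm\theta$ under the two hypotheses, where $\theta>0$. It is independent of the old test. Accept if $Z>x$, reject if $Z<-x$, and otherwise follow the old test.

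Let $\bar\Phi$ be the standard normal tail, $u=\bar\Phi(x-\theta)$ and $v=\bar\Phi(x+\theta)$. An error probability $e$ becomes $(1-u-v)e+v$. Since $v/u\to0$ as $x\to\infty$, we can fix $x$ with $v<\frac u2\min\lambda_l$. Put $3\epsilon=\frac u2\min\lambda_l$. Errors of at most $\lambda_l+3\epsilon$ then drop strictly below $\lambda_l$, at a total cost below $\nu_j$. This contradicts the definition of $\nu_j$.
\end{IEEEproof}

The second lemma is needed only for mixed cores.

\begin{lemma}\label{lem:sample}
For $\nu''>\nu$ and $\epsilon>0$ there is $L$, independent of $k$, with the following property. If $\rho=\mathbb E\kb\psi\psi$ and $\tr[\rho\hat n]\le\nu$, then some average $\rho'$ of $L$ members of the ensemble satisfies $\tr[\rho'\hat n]\le\nu''$ and $\|\cN(\rho'-\rho)\|_1\le\epsilon$.
\end{lemma}

\begin{IEEEproof}
Draw the members independently and put $X=\rho'-\rho$. Markov's inequality for $\hat n$ gives $\mathbb E\|X-Q_nXQ_n\|_1\le4\sqrt{\nu/n}$. By \eqref{eq:loss}, loss only shrinks the entries of $\sM$. Lemma \ref{lem:mom} and independence therefore give
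\[
\mathbb E\|\cN(Q_nXQ_n)\|_1\le q^{-n/2}2^nL^{-1/2}.
\]
Choose $n$ and then $L$ so that $\mathbb E\|\cN(X)\|_1<\epsilon(1-\nu/\nu'')$. By Markov's inequality, the two requirements hold together with positive probability.
\end{IEEEproof}

Now fix $\nu<\nu'<\nu_j$, and take $\epsilon$ from Lemma \ref{lem:slack}. A \emph{shape} is a finite state of cost below $\nu'$ on finitely many weighted modes. Fix a list $\Psi^{(1)},\Psi^{(2)},\dots$ that is dense among the shapes for each choice of weights and photon cutoff.

A \emph{$\delta$-frame} is a family $p_i\in\cF_{k,w_i}$ with $\fac(p_i)\le\delta$ whose Gram matrix is entrywise within $\delta$ of the identity. A state $\rho$ \emph{fits} the shape $\Psi$ with $p$ if $\|\cN(\rho-\Psi[p])\|_1\le2\epsilon$.

\begin{lemma}[Finitely many shapes]\label{lem:reg}
For any positive numbers $\delta_1,\delta_2,\dots$ there is $S$ such that the following holds for $k\ge S$. Every core on $\cF_k$ with mean photon number at most $\nu$ fits some $\Psi^{(s)}$, $s\le S$, with a $\delta_s$-frame.
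\end{lemma}

\begin{IEEEproof}
Otherwise there are cores $\rho_t$ on $k_t\ge t$ modes for which this fails for all $s\le t$. Fix $\nu''\in(\nu,\nu')$. Apply Lemma \ref{lem:sample}, or take $L=1$ in the deterministic model. Then truncate each of the $L$ vectors at $n$ photons and normalize it, which does not increase its energy. This gives states
\[
\rho_t'=\frac1L\sum_{l=1}^L\kb{\psi_{l,t}}{\psi_{l,t}}
\]
with energy at most $\nu''$ and $\|\cN(\rho_t-\rho_t')\|_1\le\epsilon$. Here $L$ and $n$ do not depend on $t$.

By Lemma \ref{lem:modes}, the vectors $\psi_l\in\cH_0\oplus\dots\oplus\cH_n$ can be approximated by unit vectors $F_l(p)$ of weighted degree at most $n$. If the approximation is close enough, $\Psi=\frac1L\sum_l\kb{F_l}{F_l}$ is a shape and $\lim\|\rho_t'-\Psi[p_t]\|_1<\epsilon$. The same holds for a nearby $\Psi^{(s)}$. For most $t$ we then have $t\ge s$, the family $p_t$ is a $\delta_s$-frame, and $\rho_t$ fits $\Psi^{(s)}$ with it. This is a contradiction.
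\end{IEEEproof}

\begin{lemma}[Few users share their light modes]\label{lem:sun}
For every shape $\Psi$ there is $\delta\in(0,1)$ such that the following holds for $k\ge1/\delta$. No code with $E=0$ has $1/\delta$ or more users that fit $\Psi$ with $\delta$-frames $p^m$ satisfying
\[
\|p_i^m-p_i^{m'}\|\le\delta\qquad\text{whenever }w_i<j .
\]
\end{lemma}

\begin{IEEEproof}
Suppose that such codes exist for every $\delta$. Given $t$, colour each pair $m<m'$ by the matrix $(\langle p_i^m,p_l^{m'}\rangle)_{i,l}$, rounded to precision $1/t$. If $\delta\le1/t$ is small enough, Ramsey's theorem yields $t$ users whose pairs all have the same colour. Number them $1,\dots,t$ and pass to the limit in $t$.

We obtain frames $p^1,p^2,\dots$ and a matrix $\Gamma$ with $\langle p_i^m,p_l^{m'}\rangle=\Gamma_{il}$ for all $m<m'$. For $w_i<j$, the vector $p_i^m$ does not depend on $m$.

Let $c_i$ be the weak limits of the $p_i^m$ along a common subsequence of $m$. They are primitive, and
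\[
\langle p_i^m,c_l\rangle=\langle c_i,c_l\rangle=\Gamma_{il}\qquad\text{for every }m.
\]
Hence the remainders $r_i^m=p_i^m-c_i$ are orthogonal to all $c_l$. Remainders of different users are orthogonal, and those of one user have Gram matrix $\eins-\Gamma$. They vanish when $w_i<j$.

Choose a homogeneous orthonormal basis $g^0$ of the span of the $c_i$. Choose such bases $g^m$ for the spans of the $r_i^m$, using the same linear combinations for all $m$. Then $p^m$ is expressed in terms of $(g^0,g^m)$ by a weight-preserving isometry that does not depend on $m$. There is thus one state $\Psi'$, with the same cost as $\Psi$, such that
\[
\Psi[p^m]=\Psi'[g^0,g^m]\qquad\text{for all }m.
\]
Its modes divide into $\sC$ and $\sP$, and all weights in $\sP$ are at least $j$.

Let $\omega$ be the output of $\Psi'$ under its weighted channel, and let $\sigma$ be the output of the vacuum on $\sP$. Apply Proposition \ref{prop:limit} to the frame $(g^0,\dots,g^{L+1})$ and the tests of user $1$. We get a test $\Pi$ on $\sC\sP_1\cdots\sP_{L+1}$ with
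\begin{align}
\tr[\Pi(\omega_{\sC\sP_1}\otimes\sigma^{\otimes L})]&\ge1-\lambda_1-2\epsilon,\label{eq:own}\\
\tr[\Pi(\omega_{\sC\sP_m}\otimes\sigma^{\otimes L})]&\le\lambda_2+2\epsilon\qquad(m\ge2).\label{eq:other}
\end{align}

As in the convex-split lemma \cite{ADJ}, for large $L$
\begin{align}\label{eq:split}
\Bigl\|\frac1L\sum_{m=2}^{L+1}\omega_{\sC\sP_m}\otimes\sigma^{\otimes L}-\omega_\sC\otimes\sigma^{\otimes(L+1)}\Bigr\|_1\le\epsilon .
\end{align}
To see this, approximate $\omega$ by a finite operator. Since $\sigma$ is diagonal and faithful, $\omega-\omega_\sC\otimes\sigma$ is then approximated in trace norm by a finite sum of terms $X\otimes y\sigma$, with $y$ bounded and $\tr[y\sigma]=0$. For each term, Cauchy--Schwarz gives
\[
\Bigl\|\frac1L\sum_my^{(m)}\sigma^{\otimes L}\Bigr\|_1\le\frac{\|y\sigma^{1/2}\|_2}{\sqrt L},
\]
which proves \eqref{eq:split}.

Consider the test on $\sC\sP_1$ that appends $\sigma^{\otimes L}$ and applies $\Pi$. By \eqref{eq:own}--\eqref{eq:split}, it forms with $\Psi'$ a $j$-pattern whose errors are at most $\lambda_1+3\epsilon$ and $\lambda_2+3\epsilon$. This contradicts Lemma \ref{lem:slack}.
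\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:conv}]
First let $E=0$. Take $\delta_s$ from Lemma \ref{lem:sun} for the shape $\Psi^{(s)}$, and then $S$ from Lemma \ref{lem:reg}. Let $k$ exceed $S$ and all $1/\delta_s$ with $s\le S$. Assign to each user a shape $s\le S$ and a $\delta_s$-frame with which it fits.

For fixed $s$, the tuple $(p_i)_{w_i<j}$ lies in a ball of bounded radius and dimension $O(k^{j-1})$. This ball splits into $e^{O(k^{j-1})}$ cells of diameter at most $\delta_s$. By Lemma \ref{lem:sun}, each cell holds fewer than $1/\delta_s$ users. Summing over $s\le S$ gives $\log M_k(0,\nu)=O(k^{j-1})$.

For $E>0$, cover the displacements by balls of radius $r$. A displacement of length at most $r$ raises the mean photon number of a core to at most $(\sqrt\nu+r)^2$. The channel is covariant under displacements, so the centre of a ball can be absorbed into the tests. The volumetric covering bound gives
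\begin{align}\label{eq:cover}
M_k(E,\nu)\le\Bigl(1+\frac{2\sqrt{kE}}r\Bigr)^{2k}M_k\bigl(0,(\sqrt\nu+r)^2\bigr).
\end{align}
It remains to choose $r>0$ with $(\sqrt\nu+r)^2<\nu_j$.
\end{IEEEproof}

\section{The $k^j$ Scaling}

We now evaluate the thresholds. The lower bound uses the fidelity estimate for loss sensing due to Nair \cite{Nair}.

\begin{IEEEproof}[Proof of Theorem \ref{thm:thr}]
Consider a $j$-pattern of cost $\nu$ with errors below $\lambda_1,\lambda_2$. Under the two hypotheses, private mode $i$ passes through $\cL_{\tau^{w_i}}$ or through $\cL_0$. All other operations agree. The beam-splitter isometries $V_x$ of $\cL_x$ satisfy $V_0^\dagger V_x=(1-x)^{\hat n/2}$. By Uhlmann's theorem and Jensen's inequality, the root fidelity of the two outputs is at least
\[
\tr\Bigl[\Psi\prod_{i\in\sP}(1-\tau^{w_i})^{\hat n_i/2}\Bigr]\ge(1-\tau^j)^{\nu/(2j)}.
\]
A test with errors $e_1,e_2$ bounds the root fidelity above by
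\[
b(e_1,e_2)=\sqrt{e_1(1-e_2)}+\sqrt{e_2(1-e_1)}.
\]
This function increases in each argument on $e_1+e_2\le1$, so it is at most $e^{-\kappa/2}$ here. Hence
\[
\nu\ge\frac{\kappa j}{-\log(1-\tau^j)}\ge\kappa j(\tau^{-j}-1).
\]

For the upper bound, use one private mode of weight $j$ in a coherent state $|\beta\rangle$. The two outputs are mixtures that give weight $1-q^j$ to $|\beta'\rangle$ and to $|0\rangle$, respectively, where $|\beta'|^2\ge\tau^j|\beta|^2$. Two pure states with overlap at most $b(e_1,e_2)$ can be distinguished with errors at most $e_1,e_2$ by a projection in their span.

For large $j$, take $e_l=\lambda_l-2q^j$ and
\[
\tau^j|\beta|^2=-2\log b(e_1,e_2)=\kappa+O(q^j).
\]
The errors of this pattern are at most $\lambda_l-q^j$, and its cost is $j|\beta|^2$. Finiteness for the remaining $j$ follows by monotonicity.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:main}]
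The upper bound in 1) is Theorem \ref{thm:conv} with $j=2$. For the lower bound, coherent states and heterodyne detection provide $n=2k$ uses of a real additive Gaussian channel with a positive power constraint. That channel has deterministic identification codes with vanishing errors and $\log M\ge(\frac12-o(1))n\log n$ \cite[Cor.~13]{CDBW}.

Statement 2) combines Theorem \ref{thm:ach} for $j$ with Theorem \ref{thm:conv} for $j+1$. The last two assertions follow from Theorem \ref{thm:thr}, which gives $\nu_{j+1}/\nu_j\to1/\tau$.
\end{IEEEproof}

\begin{remark}
We take the coherent-state lower bound from \cite{CDBW} because the photon-counting decoder of \cite{EN} does not provide it. With threshold $k(N+\delta)$ and fixed $\delta>0$, that decoder accepts a wrong signature at squared distance $o(k)$ with probability tending to one, by Chebyshev's inequality.
\end{remark}

\section{Comparison to Heterodyne Detection and Separable Light}

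Every power of $k$ can also be reached with structured pure signatures and a heterodyne receiver. Put
\begin{align}
x_l:=\bar\Phi^{-1}(\lambda_l),\qquad h:=\tfrac12(x_1+x_2)^2 .
\end{align}
For a sign vector $c_m$ indexed by the $j$-element subsets of $[K]$, define the unit vector
\begin{align}
p_m(z):=\binom Kj^{-1/2}\sum_{|I|=j}c_m(I)\prod_{i\in I}z_i .
\end{align}

\begin{theorem}[Heterodyne codes]\label{thm:het}
Let $\nu>hj\tau^{-j}$. There are $L$ and $\epsilon>0$ such that the following holds for every $K\ge j$ and every binary code $\{c_m\}$ of relative distance at least $(1-\epsilon)/2$. With $\theta=\nu/(jL)$, the signatures
\begin{align}
\bigl(\sqrt{1-\theta}\,|0\rangle+\sqrt\theta\,|p_m\rangle\bigr)^{\otimes L}
\end{align}
form an $(LK,M,0,\nu)$ code under heterodyne detection. One can take $\log M\ge\frac{\epsilon^2}2\binom Kj$. In particular, $\nu_j\le hj\tau^{-j}$ for all $j$.
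\end{theorem}

\begin{IEEEproof}
Let $Z\in\mathbb C^K$ be the heterodyne outcome of one block, divided by $\sqrt{N+1}$. It follows the Husimi distribution of the state $\rho$ obtained after the loss $\cL$. User $m$ computes $T=p_m(Z)$. With $A=A_{p_m}$, we have $\mathbb E[T^r\bar T^s]=\tr[\rho A^rA^{\dagger s}]$.

Suppose that signature $m'$ is sent. Then $\rho$ has at most $j$ photons, and its vacuum probability is at least $1-\theta$. Equations \eqref{eq:binom} and \eqref{eq:loss} give
\begin{gather*}
\mathbb ET=\sqrt{\tau^j\theta(1-\theta)}\,\langle p_m,p_{m'}\rangle,\qquad\mathbb ET^2=0,\\
\bigl|\mathbb E|T|^2-1\bigr|\le4^j\theta,\qquad\mathbb E|T|^4\le32^j .
\end{gather*}
Put $x=\sqrt{2\nu\tau^j/j}>x_1+x_2$. The $L$ blocks are independent. By the Berry--Esseen theorem, the distribution function of $\sqrt{2/L}\sum_l\operatorname{Re}T_l$ is within $O(L^{-1/2})$ of the normal one with mean $x\langle p_m,p_{m'}\rangle$ and variance one. This holds uniformly in $K,m,m'$.

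The distance condition means $\langle p_m,p_{m'}\rangle\le\epsilon$ for $m\ne m'$. Choose $\epsilon$ with $\epsilon x+x_2<x-x_1$, and accept above a threshold strictly between these two numbers. Both error bounds then hold for large $L$. The code size is the Gilbert--Varshamov bound with Hoeffding's inequality. The bound on $\nu_j$ follows from Theorem \ref{thm:conv}.
\end{IEEEproof}

As $j\to\infty$, heterodyne detection thus costs at most a factor $h/\kappa$ in energy. For $\lambda_1=\lambda_2\to0$ this factor tends to four.

For example, let $\eta=N=1$ and $\lambda_1=\lambda_2=0.01$. This channel is entanglement breaking. Our bounds give $19<\nu_2<87$. With $19$ photons in the core, no signature improves the leading term $k\log k$. With $87$ photons in total, a heterodyne receiver achieves order $k^2$.

Entanglement at the transmitter cannot be dispensed with in the same way.

\begin{proposition}\label{prop:sep}
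Suppose that all cores are mixtures of pure product states of the $k$ modes. Then, for every fixed $\nu$,
\[
\log M\le2k\log(1+2\sqrt{kE})+O(k).
\]
\end{proposition}

\begin{IEEEproof}
Displacements preserve separability. By the argument for \eqref{eq:cover} with $r=1$, it suffices to treat $E=0$. Outputs of different users are at least $2(1-\lambda_1-\lambda_2)$ apart in trace norm. By Lemma \ref{lem:sample}, it is therefore enough to cover the pure product states of energy at most a constant $\nu_*$ by $e^{O(k)}$ sets of any prescribed diameter.

Represent $\bigotimes_i\phi_i$, with $\langle0|\phi_i\rangle\ge0$, by $v=\bigoplus_i(\phi_i-|0\rangle)$. Then $\|v\|^2\le2\nu_*$. The components of $v$ above $n$ photons have total squared norm at most $\nu_*/n$, and the others lie in dimension $k(n+1)$. So the vectors $v$ admit such a cover. Finally,
\[
1-\prod_i|\langle\phi_i,\phi_i'\rangle|^2\le\|v-v'\|^2,
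\]
so the product states differ by at most $2\|v-v'\|$ in trace norm.
\end{IEEEproof}

\section{Discussion}

For $E=0$, Corollary \ref{cor:main} is a tradeoff between energy and bandwidth. Calling a user with an $n$-bit address through thermal noise takes $\Theta(n^{1/j})$ modes when $\nu_j<\nu<\nu_{j+1}$. Separable light of bounded energy, which includes randomly modulated laser light, always needs $\Omega(n)$ modes. The gain requires no entanglement between sender and receiver.

The results have several limits. The photon number and the error probabilities are fixed as $k$ grows. The converse uses compactness and gives no numerical constant. Nothing is claimed at the thresholds themselves beyond what monotonicity implies. For small $j$ we have a variational formula and bounds for $\nu_j$, and we do not exclude that consecutive thresholds coincide. Finally, $N>0$ is essential in Lemma \ref{lem:mom}: without a thermal background, the fragments of a broken cluster remain visible.

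Natural next problems are the pure-loss channel and budgets $\nu$ that grow with $k$. The latter would connect the staircase with the doubly exponential regime.

\section{Conclusion}

On inputs of bounded energy, many uses of a thermal bosonic channel act as independent Gaussian channels on photon clusters. The parameters $(\tau,q)$ become $(\tau^j,q^j)$ for clusters of size $j$. At fixed errors, this determines the order of $\log M_k$ for every core budget outside a discrete set. The $k\log k$ law is the first step of a staircase, and the step $k^j$ is reached at asymptotically $\kappa j((N+1)/\eta)^j$ photons.

\section{Composite Modes and the Limit Channel}\label{sec:modes}

For $p\in\cF_{k,w}$, Taylor's formula reads
\begin{align}\label{eq:taylor}
p(x+y)=\sum_{r=0}^w\ \sum_{|\mu|=r,\,|\mu'|=w-r}P^{(r)}_{\mu\mu'}\,e_\mu(x)e_{\mu'}(y),
\end{align}
where $P^{(r)}_{\mu\mu'}=\langle e_\mu e_{\mu'},p\rangle$. For $0<r<w$, the matrix $P^{(r)}$ has operator norm at most $\fac(p)$.

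\begin{IEEEproof}[Proof of Lemma \ref{lem:modes}]
By \eqref{eq:taylor} and the Leibniz rule,
\[
A_p(fg)=\sum_r\sum_{\mu,\mu'}\overline{P^{(r)}_{\mu\mu'}}\,(A_\mu f)(A_{\mu'}g).
\]
Let $U$ and $V$ be the matrices with columns $A_\mu f$ and $A_{\mu'}g$. The $r$-th term is the image of the tensor $U\overline{P^{(r)}}V^{\mathsf T}$ under multiplication. For $0<r<w$, \eqref{eq:binom} bounds its norm by $C\fac(p)\|f\|\|g\|$, where $C$ depends only on the degrees. For primitive $p$, only the two extreme terms survive in the limit. Hence $A_p$ is a derivation.

For primitive $p'$ and $p$ we have $A_{p'}p=\langle p',p\rangle$. This is immediate if $\deg p'\ge\deg p$. Otherwise both sides vanish, because $\langle f,A_{p'}p\rangle=\langle p'f,p\rangle=0$ for all $f$. The formula in 1) follows. It implies $\langle p^\mu,F(p)\rangle=(\partial^\mu F)(0)$, which is the isometry property.

For 2), the space $\cH_n$ is the orthogonal sum of its primitive vectors and the closed span of products. By induction on $n$ and continuity of multiplication, polynomials in primitive vectors are dense in it. Apply Gram--Schmidt within each degree to the finitely many primitive vectors used, starting with the given frame.
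\end{IEEEproof}

We next use the standard doubling of a thermal field \cite{AW}. Let $\xi=(\sigma^{\otimes k})^{1/2}$, and let $\mathsf L_x$ and $\mathsf R_x$ be left and right multiplication by $x$ on Hilbert--Schmidt operators. For each mode put
\[
b=\frac{\mathsf L_a-\sqrt q\,\mathsf R_a}{\sqrt{1-q}},\qquad
c=\frac{\mathsf R_{a^\dagger}-\sqrt q\,\mathsf L_{a^\dagger}}{\sqrt{1-q}} .
\]
These arise from the annihilators $\mathsf L_a,\mathsf R_{a^\dagger}$ by two-mode squeezing. They annihilate $\xi$, since $a\xi=\sqrt q\,\xi a$. The Hilbert--Schmidt operators thus form the Fock space of $2k$ modes $b,c$, with vacuum $\xi$. Inverting the definitions gives
\begin{align}\label{eq:double}
\mathsf L_{a^\dagger}=\frac{b^\dagger+\sqrt q\,c}{\sqrt{1-q}},\qquad
\mathsf R_a=\frac{c^\dagger+\sqrt q\,b}{\sqrt{1-q}} .
\end{align}

\begin{IEEEproof}[Proof of Lemma \ref{lem:mom}]
We claim that $\cA(X)=Y\xi$, where
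\begin{align}\label{eq:Y}
Y=\sum_{\mu,\mu'}\sM(X)_{\mu\mu'}\,q^{-|\mu'|/2}\,e_\mu(b^\dagger)e_{\mu'}(c^\dagger)\,\xi .
\end{align}
It suffices to check this on the generating series $X=e^{\alpha\cdot a^\dagger}\kb00e^{\bar\alpha\cdot a}$ and compare coefficients. By \eqref{eq:amp} and \eqref{eq:double}, $\cA(X)=Y\xi$ with
\begin{align*}
Y&=e^{\alpha\cdot(b^\dagger+\sqrt qc)}\,e^{\bar\alpha\cdot(c^\dagger/\sqrt q+b)}\,\xi\\
&=e^{\|\alpha\|^2}e^{\alpha\cdot b^\dagger+\bar\alpha\cdot c^\dagger/\sqrt q}\,\xi .
\end{align*}
This is \eqref{eq:Y}, because here $\sM(X)_{\mu\mu'}=e^{\|\alpha\|^2}e_\mu(\alpha)e_{\mu'}(\bar\alpha)$.

The vectors $e_\mu(b^\dagger)e_{\mu'}(c^\dagger)\xi$ are orthonormal, and only $|\mu'|\le n$ contributes. Hence $\|Y\xi\|_1\le\|Y\|_2\le q^{-n/2}\|\sM(X)\|_2$.

For the second bound, $\sM(X)$ is a partial trace of $VXV^\dagger$, where $Vf=\sum_\mu e_\mu\otimes A_\mu f$. By \eqref{eq:binom}, $\|VQ_n\|^2=2^n$.
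\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{prop:limit}]

\emph{1) Loss.} Put $X_t=\cL(\Psi[p_t])-(\cL^w\Psi)[p_t]$. We show that
\begin{align}\label{eq:step1}
\lim\|\cA(X_t)\|_1=0 .
\end{align}
The $X_t$ have bounded trace norm and a common photon cutoff. By Lemma \ref{lem:mom} and $\|\sM\|_2^2\le\|\sM\|_1\|\sM\|_\infty$, it suffices to prove $\lim\|\sM(X_t)\|_\infty=0$. Choosing maximizing vectors for each $t$ reduces this to
\[
\lim\tr[X_tA_{f_t}^\dagger A_{g_t}]=0\qquad\text{for all }f\in\cH_r,\ g\in\cH_s .
\]

The left side is continuous in $f$ and $g$. By Lemma \ref{lem:modes}, we may take $f$ and $g$ to be monomials in a frame extending $p$. If one of them contains a new frame vector, its annihilator kills every $F(p)$. By \eqref{eq:loss}, both parts of $X_t$ then contribute zero. Otherwise $f=p^\mu$ and $g=p^{\mu'}$, with $r+s=\sum_iw_i(\mu_i+\mu_i')$. By \eqref{eq:loss} and Lemma \ref{lem:modes}, both parts contribute $\tau^{(r+s)/2}\tr[\Psi a^{\dagger\mu}a^{\mu'}]$. This proves \eqref{eq:step1}.

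It remains to prove the proposition with $\cA,\cA^w$ in place of $\cN,\cN^w$.

\emph{2) Amplification.} Expand $p_i(b^\dagger+\sqrt q\,c)$ by \eqref{eq:taylor}. Each mixed term is a multiple of $\sum P^{(r)}_{\mu\mu'}e_\mu(b^\dagger)e_{\mu'}(c)$. This is the product of a row of creators, the matrix $P^{(r)}$, and a column of annihilators. By \eqref{eq:binom}, its norm on any sector of bounded $(b,c)$-photon number is $O(\fac(p_i))$. On these sectors, \eqref{eq:B} and \eqref{eq:double} therefore give, in the limit,
\begin{align}
\mathsf L_{B_i^\dagger}&=\frac{p_i(b^\dagger)+q^{w_i/2}\,p_i(c)}{\sqrt{1-q^{w_i}}},\label{eq:LB}\\
\mathsf R_{B_i}&=\frac{\bar p_i(c^\dagger)+q^{w_i/2}\,\bar p_i(b)}{\sqrt{1-q^{w_i}}},\label{eq:RB}
\end{align}
together with the adjoint identities. Here $\bar p_i$ has the conjugate coefficients.

Let $\xi^w$ be the square root of $\cA^w(\kb00)$, and double the $d$ weighted modes in the same way, with $q^{w_i}$ in place of $q$. Let $\mathcal K$ be the Hilbert space of bounded sequences of Hilbert--Schmidt operators on $\cF_{k_t}$, modulo null sequences. The polynomials $p_i(x)$ and $\bar p_i(y)$ form a frame in $2k_t$ variables. By Lemma \ref{lem:modes},
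\[
U:\ F(b^\dagger,c^\dagger)\,\xi^w\longmapsto\bigl(F(p_t(b^\dagger),\bar p_t(c^\dagger))\,\xi_t\bigr)_t
\]
extends to an isometry from the Hilbert--Schmidt operators on $\cF_d$ into $\mathcal K$.

Equations \eqref{eq:LB} and \eqref{eq:RB} have the form \eqref{eq:double} with parameter $q^{w_i}$. Let $u$ be a noncommutative polynomial in $a_i,a_i^\dagger$, and let $u_t$ be the same polynomial in $B_{i,t},B_{i,t}^\dagger$. Lemma \ref{lem:modes} then gives
\begin{align}\label{eq:inter}
U(u\xi^w)=(u_t\xi_t)_t,\qquad U(\xi^wu)=(\xi_tu_t)_t .
\end{align}
The vectors $u\xi^w$ are exactly the polynomials in $b^\dagger,c^\dagger$ applied to $\xi^w$, and so are the vectors $\xi^wu$. Both families are therefore dense.

For polynomials $F,F'$, let $u,v$ be obtained from them by substituting $\sqrt{1-q^{w_i}}\,a_i^\dagger$ for the $i$-th variable. By \eqref{eq:amp} and \eqref{eq:B},
\begin{align*}
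\tr[\Pi\,\cA^w(\kb F{F'})]&=\langle v\xi^w,\Pi u\xi^w\rangle,\\
\tr[\Pi_t\,\cA(\kb F{F'}[p_t])]&=\langle v_t\xi_t,\Pi_tu_t\xi_t\rangle .
\end{align*}
A uniformly bounded sequence $x_t$ defines operators $\mathsf L_{(x_t)}$ and $\mathsf R_{(x_t)}$ on $\mathcal K$. By \eqref{eq:inter}, the desired identity follows once
\begin{align}\label{eq:goal}
U^\dagger\mathsf L_{(\Pi_t)}U=\mathsf L_\Pi .
\end{align}

\emph{3) Tests.} Fix $\zeta$. Write $\phi=\phi(\zeta)$ and $H_t=\phi_{p_t}(\zeta)$, and let $\phi_t$ be $H_t$ without the cutoff.

For fixed $l$ and $u$, there is $n_0$ such that $(H_t^l-\phi_t^l)u_t$ vanishes on sectors with $n\le k_t^2-n_0$. By \eqref{eq:binom}, its norm on any sector is at most a fixed polynomial in $n$. The thermal photon number is a sum of $k_t$ independent geometric variables, so its tail beyond $k_t^2-n_0$ contributes nothing to any moment in the limit. Thus \eqref{eq:inter} gives $(H_t^lu_t\xi_t)_t=U(\phi^lu\xi^w)$.

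For self-adjoint $H$,
\[
\Bigl\|e^{\mathrm iH}Y-\sum_{l<L}\frac{(\mathrm iH)^l}{l!}Y\Bigr\|_2\le\frac{\|H^LY\|_2}{L!}.
\]
Moreover $\|\phi^Lu\xi^w\|_2\le C^L\sqrt{L!}$, because $\mathsf L_\phi$ is linear in creators and annihilators. Take the limit in $t$, and then let $L\to\infty$. With $W=e^{\mathrm i\phi}$ and $W_t=e^{\mathrm iH_t}$, this argument and its mirror image give
\begin{align}\label{eq:weyl}
\mathsf L_{(W_t)}U=U\mathsf L_W,\qquad\mathsf R_{(W_t)}U=U\mathsf R_W .
\end{align}

Let $\Pi_t$ be any sequence of tests. Left and right multiplications commute. By \eqref{eq:weyl} for $\pm\zeta$, the positive contraction $U^\dagger\mathsf L_{(\Pi_t)}U$ therefore commutes with every $\mathsf R_W$. The Weyl operators act irreducibly on $\cF_d$, so this contraction equals $\mathsf L_\Pi$ for some test $\Pi$. This is \eqref{eq:goal}.

Conversely, let $\Pi$ be trigonometric. By \eqref{eq:weyl}, $U$ intertwines $\mathsf L_\Pi$ with left multiplication by the corresponding sum of operators $W_t$. These sums are self-adjoint and uniformly bounded. By polynomial approximation, the intertwining persists under continuous functions, including clipping to $[0,1]$. Clipping leaves $\Pi$ unchanged, so \eqref{eq:goal} holds with $\Pi_t=\Pi[p_t]$.
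\end{IEEEproof}

\end{document}
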